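# The number of unlabelled noisy readings needed to plan a safe path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this work is to determine how many noisy readings of $L$ obstacles are needed to plan a short safe path when the readings do not say which point comes from which obstacle. Each reading reports every obstacle once, with independent isotropic Gaussian errors of known variance $\sigma^2$. The path must keep distance $r$ from the obstacles and be no longer than the best spline that keeps distance $R>r$. Put $\rho=\sqrt{R^2-r^2}$. For fixed $\sigma,r,R$ and a fixed confidence level, $O(\log L)$ labelled readings suffice. We prove that without labels the worst-case number of readings is $\exp\{(2+o(1))(\sigma/\rho)(\log L)^{3/2}\}$. If the readings are first merged into one sample, as in deconvolution, it is $\exp\{(1+o(1))(\sigma/\rho)^2(\log L)^2\}$. We also treat obstacles at least $r$ apart under large noise. When $R<4r/3$ and $L$ lies between $(\sigma/r)^2$ and a fixed power of $\sigma/r$, the logarithm of the number of readings has order $(\sigma/r)\sqrt{\log(\sigma/r)}$.

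**Key words:** Autonomous vehicle, data association, deconvolution, minimax lower bound, point process, sample complexity.

## 1 Introduction

A vehicle that knows its surroundings only through noisy sensors must take repeated readings before it can trust a narrow passage. Dias, Garcia and Zambom [5] model each reading as a point process, obtained by moving every obstacle by a Gaussian error. They average the readings of each obstacle, draw a confidence ellipse around the average, and look for a short spline that stays away from the ellipses. Their main result is the consistency of this procedure. The averaging uses information that a point process does not carry: one must know which point of each reading belongs to which obstacle. We ask whether this hypothesis can be removed, and at what price.

The method of [5] has been extended to Markovian readings [6] and to moving obstacles [18], and safety certificates for uncertain polytopes were given in [1]. These works also estimate each obstacle from its own data. Without labels, the standard statistical approach is to regard all observed points as one sample from a Gaussian mixture. Logarithmic rates are then known for the endpoint of a distribution [7] and for a convex support [3]. For a fixed number $L$ of equal atoms, the locations can be estimated at the optimal rate $n^{-1/(2L)}$ [9].

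An unlabelled reading is not an independent sample from a mixture, since every obstacle appears in it exactly once. Han and Niles-Weed [8] show that, for bounded means, the two laws are nevertheless at bounded $\chi^2$ distance. Repeated readings are an instance of estimation under a group action, studied in [2] for fixed dimension and growing noise. In microscopy, Schwartz and Oron [14] observed that, when each source emits at most one photon, correlations of order $j$ raise the blurring kernel to the power $j$. The choice of correlation order in a related model is studied in [16]. We know of no earlier result giving the number of unlabelled readings needed to find the free space among a growing number of obstacles.

For isotropic errors of known variance, fixed radii $r<R$, fixed confidence and $L\to\infty$, the worst-case numbers are as follows, with $\rho=\sqrt{R^2-r^2}$.

| Data | Number of readings |
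|---|---|
| Labelled | $O(\log L)$, by confidence discs |
| Unlabelled | $\exp\{(2+o(1))(\sigma/\rho)(\log L)^{3/2}\}$ |
| Unlabelled and merged | $\exp\{(1+o(1))(\sigma/\rho)^2(\log L)^2\}$ |

The last two lines are both upper and lower bounds. So no method can do without labels at a cost polynomial in $L$. Also, every method that merges the readings loses a further superpolynomial factor.

Section 2 states the problem. Section 3 constructs a planner that uses correlations of growing order. Section 4 constructs two almost indistinguishable fields and proves the main theorem. These fields are crowded, so Section 5 treats separated obstacles.

## 2 A planning problem

Let $A=(0,0)$ and $B=(b,0)$. Let $\mathcal H_K$ be the space of cubic splines on $[0,b]$, with any given knots, that vanish at both ends. None of our bounds depends on $b$ or on the knots. Write $Q(f)$ for the length of the graph of $f$.

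A *field* is a multiset $N=\{\xi_1,\dots,\xi_L\}$ of points of $\mathbb R^2$, with $L\ge2$. Write $d(f,N)$ for its distance to the graph of $f$. A *reading* is the unordered collection
$$\eta=\{\xi_\ell+\sigma Z_\ell:\ \ell=1,\dots,L\},$$
where the $Z_\ell$ are independent standard Gaussian vectors. Different readings are independent.

Let $0<r<R$ and define
$$\rho=\sqrt{R^2-r^2},\qquad Q_R(N)=\inf\{Q(f):f\in\mathcal H_K,\ d(f,N)\ge R\}.$$
Fix $\gamma\in(0,1/2)$. A *planner* is a possibly randomized rule that knows $L,\sigma,r,R$, receives $n$ readings, and either returns $\hat f\in\mathcal H_K$ or declines. It is *valid* on a class of fields if, for each field in the class, both of the following hold with probability at least $1-\gamma$:

1. If it returns $\hat f$, then $d(\hat f,N)\ge r$.
2. If $Q_R(N)<\infty$, then it returns $\hat f$ with $Q(\hat f)\le Q_R(N)$.

Let $n^*$ be the least $n$ for which some planner is valid on all fields of $L$ points. Let $n^{\rm mer}$ be the same quantity for planners that see only the union of the $n$ readings.

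With labels, $n\ge8\sigma^2(R-r)^{-2}\log(L/\gamma)$ readings suffice. Indeed, with probability at least $1-\gamma$, every sample mean is then within $(R-r)/2$ of its obstacle. One returns a shortest spline at distance at least $(R+r)/2$ from the means. This is the confidence-ellipse method of [5] with a hard constraint in place of the penalty.

### 2.1 Comparing two fields

Write $\mathrm{TV}$ for total variation distance and $h(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ for Hellinger distance. We use the following standard facts. First, $\mathrm{TV}\le h\le\sqrt{2\mathrm{TV}}$. Second, $\mathrm{TV}$ and $h^2$ are subadditive over products. Third, neither distance increases when the same random map is applied to both laws.

**Lemma 2.1** *Suppose that $N_0$ is at distance at least $R$ from the segment $AB$, and $N_1$ is at distance less than $r$ from it. If a planner is valid on both, then the two laws of its data satisfy $\mathrm{TV}\ge1-2\gamma$. If it is valid on all fields, the same holds when $N_1$ is at distance exactly $r$.*

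**Proof.** We have $Q_R(N_0)=b$, and only the zero function has this length. The event $\{\hat f\equiv0\}$ therefore has probability at least $1-\gamma$ under $N_0$ and at most $\gamma$ under $N_1$. The last assertion follows because the law of the data is continuous in the field, in total variation. $\square$

Below, $\varphi_s$ is the $N(0,s^2)$ density, and $c$ denotes positive constants that may change from line to line.

## 3 An estimator. Unlabelled readings

We do not try to locate the obstacles. We estimate a band-limited function that is large within distance $r$ of the field and small beyond distance $R$. It is built from a window of Kaiser's type [10].

For $\zeta\in\mathbb C^k$ and $w=\sum\zeta_i^2$, we have $(\operatorname{Im}\sqrt w)^2=(|w|-\operatorname{Re}w)/2$ and $|w|\le|\zeta|^2$. Hence
$$\Big|\operatorname{Im}\sqrt{\zeta_1^2+\dots+\zeta_k^2}\Big|\le|\operatorname{Im}\zeta|.\tag{3.1}$$
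For $\Omega\ge4/\rho$ and $z\in\mathbb R^2$ define
$$g(z)=\Big(\frac{\sin u}{u}\Big)^4,\qquad u=\frac\Omega4\sqrt{z_1^2+z_2^2-R^2}.$$

**Lemma 3.1** *(a) $g\ge0$, and $g(z)\le\min\{1,u^{-4}\}$ for $|z|\ge R$.*

*(b) $g(z)\ge e^{\Omega\rho}(\Omega\rho)^{-4}$ for $|z|\le r$.*

*(c) $g(z)=\int_{|\omega|\le\Omega}\hat g(\omega)e^{i\omega\cdot z}d\omega$, where $\int|\hat g|\le e^{2\Omega R}$.*

**Proof.** The number $u$ is real for $|z|\ge R$ and purely imaginary otherwise, which gives (a). Part (b) holds because $\sinh x/x$ is increasing and is at least $e^x/(4x)$ for $x\ge1$.

The function $g$ extends to an entire function on $\mathbb C^2$. By (3.1), applied to $(z_1,z_2,iR)$, it is bounded by $e^{\Omega(|\operatorname{Im}z|+R)}$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in $|\omega|\le\Omega$. Polar coordinates give $\int g\le\pi R^2e^{\Omega R}+32\pi/\Omega^2$. Since $\Omega R\ge4$,
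$$\int|\hat g|\le\frac{\pi\Omega^2}{(2\pi)^2}\int g\le\frac{(\Omega R)^2e^{\Omega R}}4+8\le e^{2\Omega R}.\qquad\square$$

Next we estimate $\Phi(\omega)=\sum_\ell e^{i\omega\cdot\xi_\ell}$. Undoing the noise directly multiplies the variance by $e^{\sigma^2|\omega|^2}$. We undo it only at the lower frequency $\omega/j$, and then pass to $j$th powers through symmetric functions. This is a Fourier version of the observation in [14].

**Lemma 3.2** *Let $j=\lceil\sigma\Omega/\sqrt{\log L}\rceil$. There is a statistic $\hat\Phi(\omega)$ of $j$ readings, continuous in $\omega$, such that for every field and every $|\omega|\le\Omega$,*
$$\mathbb E\hat\Phi(\omega)=\Phi(\omega),\qquad\mathbb E|\hat\Phi(\omega)|^2\le(6L)^{2j}.$$

**Proof.** For one reading $\{X_\ell\}$ put
$$W_\ell=\exp\Big(\frac{i\omega\cdot X_\ell}{j}+\frac{\sigma^2|\omega|^2}{2j^2}\Big),\qquad w_\ell=e^{i\omega\cdot\xi_\ell/j}.$$
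The $W_\ell$ are independent, $\mathbb EW_\ell=w_\ell$, and $|W_\ell|^2\le L$. The elementary symmetric polynomial $e_k(W)$ can be computed without labels, and its mean is $e_k(w)$. Summing over pairs of $k$-element sets of indices gives
$$\mathbb E|e_k(W)|^2\le\sum_{I,J}L^{|I\cap J|}\le L^k\sum_{i=0}^k\binom kiL^{k-i}L^i=(2L^2)^k.$$

Let $E(t)=\prod_\ell(1+tw_\ell)$. Comparing the coefficients of $t^j$ in $tE'/E=tE'\sum_{m\ge0}(1-E)^m$ gives Newton's identity in the form
$$\Phi(\omega)=\sum_\ell w_\ell^j=\sum_{m=1}^j\ \sum_{\substack{k_1+\dots+k_m=j\\k_1,\dots,k_m\ge1}}(-1)^{j-m}k_1\,e_{k_1}(w)\cdots e_{k_m}(w).$$
Define $\hat\Phi(\omega)$ by replacing the $i$th factor $e_{k_i}(w)$ of each term with $e_{k_i}(W)$ computed from the $i$th reading. By independence, $\hat\Phi(\omega)$ is unbiased. There are $2^{j-1}$ terms, so its $L^2$ norm is at most $j2^{j-1}(\sqrt2L)^j\le(6L)^j$. $\square$

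**Theorem 3.1** *Let $\kappa\ge1$ and $\Omega\ge4/\rho$ satisfy $e^{\Omega\rho}(\Omega\rho)^{-4}\ge4\kappa$, and let $j$ be as in Lemma 3.2. Consider the fields of $L$ points for which*
$$\sup_{z\in\mathbb R^2}\ \sum_{\ell:\,|\xi_\ell-z|\ge R}g(\xi_\ell-z)\le\kappa.\tag{3.2}$$
*On this class there is a valid planner using $j\lceil\gamma^{-1}e^{4\Omega R}(6L)^{2j}\rceil$ readings. There is also one using only the union of $\lceil\gamma^{-1}e^{4\Omega R}Le^{\sigma^2\Omega^2}\rceil$ readings. For $\kappa=L$ the class contains every field.*

**Proof.** In the first case, let $\bar\Phi$ be the average of $\hat\Phi$ over disjoint groups of $j$ readings. In the second, let $\bar\Phi(\omega)=n^{-1}e^{\sigma^2|\omega|^2/2}\sum_Xe^{i\omega\cdot X}$, summed over all observed points. In both cases $\mathbb E|\bar\Phi(\omega)-\Phi(\omega)|^2\le\gamma e^{-4\Omega R}$ for $|\omega|\le\Omega$.

Put
$$U(z)=\sum_\ell g(\xi_\ell-z)=\int\hat g(\omega)e^{-i\omega\cdot z}\Phi(\omega)\,d\omega,$$
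and let $\bar U$ be the real part of the same integral with $\bar\Phi$ in place of $\Phi$. By Lemma 3.1(c) and the Cauchy–Schwarz inequality, $\mathbb E\sup_z|\bar U-U|^2\le\gamma$. Thus $\sup_z|\bar U-U|\le\kappa$ with probability at least $1-\gamma$.

By Lemma 3.1 and (3.2), $U\ge4\kappa$ within distance $r$ of $N$, and $U\le\kappa$ at distance at least $R$ from $N$. On the above event, the open set $\hat\Gamma=\{\bar U>2\kappa\}$ therefore satisfies
$$\{z:d(z,N)\le r\}\subset\hat\Gamma\subset\{z:d(z,N)<R\}.\tag{3.3}$$
Return a shortest $f\in\mathcal H_K$ whose graph misses $\hat\Gamma$, and decline if no such graph exists. The minimum is attained because the constraint is closed and $Q$ is continuous and coercive on $\mathcal H_K$. Both requirements follow from (3.3). The last assertion is Lemma 3.1(a). $\square$

## 4 A lower bound. Arbitrary fields

In this section $\sigma$ and $\gamma$ are fixed and $L\to\infty$. The radii may depend on $L$, provided that
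$$R=O(1),\qquad\rho\ge L^{-o(1)}.\tag{4.1}$$
The lemmas also allow $r=0$. Fix $\varepsilon\in(0,1/10)$ and put
$$\lambda=\log L,\qquad\Omega=(1-\varepsilon)\lambda/\rho,\qquad\Lambda=\lceil(\lambda/\rho)^3\rceil.$$
Then $\Lambda=L^{o(1)}$, $\Lambda\to\infty$, $\lambda=O(\Lambda^{1/3})$ and $e^{\Omega\rho}=L^{1-\varepsilon}$.

We build two vertical walls, only one of which has an opening of width $2R$. First we arrange that bounded analytic functions have almost the same sum over both walls. Then we show that this makes their readings almost indistinguishable.

**Lemma 4.1** *Let $q\ge1$. Let $\mu$ be a measure on a compact interval $I$, with integer mass $m\ge2(q+1)^3$ and density at least $m/(2|I|)$. Then there are $s_1,\dots,s_m\in I$ such that $\sum_ip(s_i)=\int p\,d\mu$ for all polynomials $p$ of degree at most $q$.*

**Proof.** We use the following result of Kane [11, Theorem 4]. Let $\mathcal V$ be a space of dimension $M\ge1$ of bounded continuous real functions with mean zero on a path-connected Borel probability space. Put $K_0=\sup_{0\ne f\in\mathcal V}\sup f/|\inf f|$. Then for every integer $m>(M-1)(K_0+1)$ there are $m$ points, not necessarily distinct, over which every $f\in\mathcal V$ sums to zero.

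Take $I=[-1,1]$ with the measure $\mu/m$, and let $\mathcal V$ consist of the polynomials of degree at most $q$ with mean zero. Then $M=q$. Expansion in Legendre polynomials gives $\|p\|_\infty^2\le\frac12(q+1)^2\|p\|_2^2$, and hence $\|p\|_\infty\le\frac12(q+1)^2\|p\|_1$. For $p=f-\inf f$ we have $\|p\|_1\le4\int p\,d\mu/m=4|\inf f|$. So $K_0+1\le2(q+1)^2$. $\square$

**Lemma 4.2** *For large $L$ there are multisets $E_0,E_1\subset[-2\Lambda,2\Lambda]$ of equal size, at most $L/3$, with $E_0\cap(-R,R)=\emptyset$ and $\pm r\in E_1$, that have the following property. Let $\rho+1\le Y\le\Lambda^{2/5}$. If $F$ is holomorphic near the strip $|\operatorname{Im}\theta|\le Y$ and $|F|\le1$ on this strip, then*
$$\Big|\sum_{\theta\in E_0}F(\theta)-\sum_{\theta\in E_1}F(\theta)\Big|\le Le^{-\Omega Y}.$$

**Proof.** Since $\Omega Y+\lambda=o(\Lambda)$, any error of size $L^{O(1)}e^{-c\Lambda}$ is $o(e^{-\Omega Y})$.

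For $s$ in the strip, both solutions $\pm x$ of $x^2=s^2+R^2$ lie in the strip, by (3.1). Define $G(s)=F(x)+F(-x)$. This expression is even in $x$, so $G$ is holomorphic near the strip. Moreover $G$ is even, $|G|\le2$, and
$$G(i\rho)=F(r)+F(-r).$$

We recover $G(i\rho)$ from values on the real line with a Gaussian-damped sinc kernel, as in [13]:
$$\psi(s)=\frac{\sin\Omega w}{\pi w}\,e^{-w^2/\Lambda},\qquad w=s-i\rho.$$
For real $s$ we have $|\psi(s)|\le\rho^{-1}L^{1-\varepsilon}e^{-s^2/\Lambda}$ and $\psi(-s)=\overline{\psi(s)}$.

In $\int_{\mathbb R}G\psi$, split the sine into two exponentials. Move the integral containing $e^{i\Omega w}$ to the line $\operatorname{Im}s=Y$. This crosses a pole, which contributes $G(i\rho)$. Move the other integral to $\operatorname{Im}s=-Y$, crossing no pole. On the new lines $|w|\ge1$, the relevant exponential has modulus at most $e^{-\Omega(Y-\rho)}$, and $|e^{-w^2/\Lambda}|\le2e^{-(\operatorname{Re}s)^2/\Lambda}$. Since $G$ is even, we may replace $\psi$ by $\operatorname{Re}\psi$ in the original integral. The range $|s|>\Lambda$ contributes $O(L^2e^{-\Lambda})$. Therefore
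$$\int_{-\Lambda}^{\Lambda}G\operatorname{Re}\psi=G(i\rho)+O\big(\sqrt\Lambda\,L^{1-\varepsilon}e^{-\Omega Y}\big).\tag{4.2}$$

Add a constant to $\operatorname{Re}\psi$ to obtain a function $\psi_1$ on $[-\Lambda,\Lambda]$ with integral $1$. The case $G\equiv1$ of (4.2) bounds this constant, and shows that (4.2) also holds for $\psi_1$. In addition, $|\psi_1|\le L^{1-\varepsilon+o(1)}$.

Let $\mu_1$ be the uniform measure of mass $m=\lfloor L/8\rfloor$ on $[-\Lambda,\Lambda]$, and let $\mu_0=\mu_1+\psi_1\,ds$, which has mass $m+1$. The density of $\mu_1$ is $L^{1-o(1)}$, so Lemma 4.1 applies to both measures with $q=\Lambda^2$. For each node $s$ of $\mu_i$, put the two points $\pm\sqrt{s^2+R^2}$ in $E_i$. Finally, add $r$ and $-r$ to $E_1$. Both multisets have size $2m+2$, and neither depends on $F$ or $Y$.

Bernstein's theorem [15, Theorem 8.2] concerns a function that is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and sum of semiaxes $\beta>1$. It gives a polynomial of degree $q$ within $2M\beta^{-q}/(\beta-1)$ of that function on $[-1,1]$. Apply it to $G(\Lambda\,\cdot)$ with $\beta=1+1/\Lambda$. It follows that $G$ is within $4\Lambda e^{-\Lambda/2}$ of a polynomial of degree $q$ on $[-\Lambda,\Lambda]$. Hence
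$$\sum_{E_0}F-\sum_{E_1}F=\int_{-\Lambda}^\Lambda G\psi_1-G(i\rho)+O(L\Lambda e^{-\Lambda/2}),$$
and (4.2) completes the proof. $\square$

The next lemma compares vectors of counts through their generating functions. Fourier methods for such vectors are developed in [4]. Here we need a bound on ratios of probabilities, because a bound in total variation would lose the factor $2$ in the main theorem.

Put $D=6\Lambda^2$. The *count vector* of a family of random variables with values in $\{0,\dots,D\}$ records how many of them equal $1,\dots,D$. A *$k$-coin* is a variable that is uniform on $\{k-1,k\}$.

**Lemma 4.3** *Let $L$ be large, $T\ge L$ and $a=T^{-1/2+\varepsilon}$. For $i=0,1$, let $S_i$ be the count vector of at most $T$ independent variables, which include at least $T/\Lambda^3$ $k$-coins for each $k=1,\dots,D$. Let $P_i$ be its law and $M_i(z)=\mathbb Ee^{z\cdot S_i}$. Suppose that $\beta\le1$ and*
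$$|M_1(z)-M_0(z)|\le\beta|M_0(z)|\qquad\text{for all }z\in\mathbb C^D\text{ with }|z|_\infty\le2a.$$
*Then $h(P_0,P_1)\le2\beta+e^{-\Lambda}$.*

**Proof.** All estimates below are uniform in $T\ge L$. We give every vector a zeroth coordinate equal to $0$. Let $\mu$ and $V$ be the mean and covariance matrix of $S_0$. For real $x$, the coins give the lower bound in
$$T|x|_\infty^2\ge x^tVx\ge\frac{T}{4\Lambda^3}\sum_{k=1}^D(x_k-x_{k-1})^2\ge\frac{T|x|_\infty^2}{4D\Lambda^3}.\tag{4.3}$$
For each variable $J$ in the family, expand $\log\mathbb Ee^{z_J}$ to second order. The remainder is $O(a^3)$ with an absolute constant. Summing gives
$$\log M_0(z)=\mu\cdot z+\tfrac12z^tVz+O(Ta^3),\qquad|z|_\infty\le2a,\tag{4.4}$$
where $Ta^3=o(1)$.

Call $u\in\mathbb Z^D$ *typical* if $|u-\mu|_\infty\le\Lambda\sqrt T$. Apply Chernoff's bound in each coordinate with parameter $\pm\Lambda/\sqrt T$. Hoeffding's lemma and the inequality $M_1\le2M_0$ show that, under either law, the atypical points have probability at most $4De^{-7\Lambda^2/8}$.

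Fix a typical $u$ and put $s=V^{-1}(u-\mu)$. Since $s^tVs\le D|s|_\infty\Lambda\sqrt T$, inequality (4.3) gives $|s|_\infty\le4D^2\Lambda^4/\sqrt T\le a$. By Fourier inversion,
$$(2\pi)^DP_i(u)=\int_{[-\pi,\pi]^D}M_i(s+\mathrm iy)\,e^{-(s+\mathrm iy)\cdot u}\,dy.\tag{4.5}$$

On the box $|y|_\infty\le a$, formula (4.4) shows that the integrand for $P_0$ equals $(1+o(1))e^{-s^tVs/2}e^{-y^tVy/2}$, uniformly. The integrand for $P_1$ differs from it by a relative error of at most $\beta$. Define
$$I=e^{-s^tVs/2}\int_{|y|_\infty\le a}e^{-y^tVy/2}dy.$$
Restricting the integral to $|y|_\infty\le T^{-1/2}$ and using (4.3), we get $I\ge e^{-s^tVs/2}T^{-D}$.

Outside the box, some increment $y_k-y_{k-1}$ is at distance at least $a/D$ from $2\pi\mathbb Z$. After tilting by $s$, a $k$-coin has probabilities $p$ and $1-p$ with $p=\frac12+o(1)$. Its characteristic function at $y$ has squared modulus
$$1-2p(1-p)\big(1-\cos(y_k-y_{k-1})\big)\le e^{-ca^2/D^2}.$$
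The characteristic functions of the other tilted variables have modulus at most $1$. Consequently
$$|M_i(s+\mathrm iy)|\le M_i(s)\,e^{-cTa^2/(D^2\Lambda^3)}\le M_i(s)\,e^{-T^\varepsilon}.$$
Also $M_i(s)e^{-s\cdot u}\le3e^{-s^tVs/2}$. So the part of (4.5) outside the box has modulus at most $3(2\pi T)^De^{-T^\varepsilon}I\le e^{-2\Lambda}I$.

It follows that $(2\pi)^DP_0(u)=(1+o(1))I$ and
$$|P_1(u)-P_0(u)|\le(2\beta+3e^{-2\Lambda})P_0(u).$$
Summing over typical and atypical points separately gives
$$h^2(P_0,P_1)\le(2\beta+3e^{-2\Lambda})^2+8De^{-7\Lambda^2/8},$$
which proves the lemma. $\square$

**Lemma 4.4** *For large $L$ there are fields $N_0,N_1$ of $L$ points on the line $x=b/2$ with the following properties. The field $N_0$ has no point with height in $(-R,R)$, and $N_1$ has points at heights $\pm r$. For every integer $\nu\ge1$ with $\log(\nu L)\le\Lambda^{3/4}$, the two laws of the union of $\nu$ readings satisfy*
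$$h\le\nu L^2\exp\Big\{-(1-6\varepsilon)\frac{\sigma\lambda}{\rho}\sqrt{\log(\nu L)}\Big\}.\tag{4.6}$$

**Proof.** The observed horizontal coordinates are i.i.d., independent of the observed heights, and have the same law under both fields. We may therefore work with heights only.

Put $y_k=-3\Lambda+k/\Lambda$, and let $v_k$ be a nearest point to $y_k$ outside $(-R,R)$. The field $N_i$ consists of the following points:

- the multiset $E_i$ of Lemma 4.2;
- $\lfloor L/(3D)\rfloor$ copies of each of $v_1,\dots,v_D$;
- further points outside $(-R,R)$, arbitrary but common to both fields, which bring the total to $L$.

Set
$$T=\nu L,\qquad\sigma_1=(1-\varepsilon)\sigma,\qquad\tau^2=\sigma^2-\sigma_1^2,\qquad Y=(1-4\varepsilon)\sigma_1\sqrt{\log T}.$$
Then $\rho+1\le Y\le\Lambda^{2/5}$, and it suffices to prove $h\le\nu L^2e^{-\Omega Y}$. Since $h\le\sqrt2$, we may assume that $\nu Le^{-\Omega Y}\le1/2$.

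*Step 1: discretizing the observations of $E_i$.* We use the convolution property of discrete Gaussians (compare [12]). For fixed $s>0$, Poisson summation gives
$$\Lambda^{-1}\sum_{k\in\mathbb Z}\varphi_s(y_k-u)=1+O(e^{-c\Lambda^2})\tag{4.7}$$
uniformly in $u\in\mathbb R$. Completing the square and using (4.7) with $s=\sigma_1\tau/\sigma$, we obtain
$$\Lambda^{-1}\sum_{k\in\mathbb Z}\varphi_{\sigma_1}(y_k-\theta)\varphi_\tau(x-y_k)=\varphi_\sigma(x-\theta)\big(1+O(e^{-c\Lambda^2})\big).\tag{4.8}$$
Define the entire functions
$$p_k(\theta)=(1-e^{-\Lambda})\Lambda^{-1}\varphi_{\sigma_1}(y_k-\theta),\qquad k=1,\dots,D.$$
By (4.7) their sum is at most $1$ for real $\theta$. Let $J_\theta$ equal $k$ with probability $p_k(\theta)$, and $0$ with the remaining probability.

For $|\theta|\le2\Lambda$, the terms of (4.8) with $k\notin\{1,\dots,D\}$ have total mass $O(e^{-c\Lambda^2})$. So $y_{J_\theta}+\tau Z$, with $Z$ an independent standard Gaussian, is within $O(e^{-\Lambda})$ of $N(\theta,\sigma^2)$ in total variation. Replace every observation of a point $\theta\in E_i$ by such a variable. This changes each law by $O(\sqrt{Te^{-\Lambda}})\le e^{-\Lambda/3}$ in Hellinger distance.

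*Step 2: extracting coins.* Since $\tau<\sigma$ and $R$ is bounded, there is a constant $c_0\in(0,1)$ such that, for all $x$ and $k$,
$$\varphi_\sigma(x-v_k)\ge\tfrac{c_0}{2}\big(\varphi_\tau(x-y_{k-1})+\varphi_\tau(x-y_k)\big).$$
An observation of $v_k$ can thus be generated as follows. With probability $c_0$ it is $y_J+\tau Z$, where $J$ is a $k$-coin. Otherwise it is drawn from the residual density.

Reveal which of these observations use coins, and reveal the values of all other observations of the common points. This information has the same law under both fields. The number of $k$-coins is binomial with mean at least $cT/\Lambda^2$. Except with probability $De^{-cT/\Lambda^2}\le e^{-\Lambda}$, it is at least $T/\Lambda^3$ for every $k$. Condition on revealed information for which this holds.

Let $S_i$ be the count vector of the coins and the variables $J_\theta$. The total number of these variables is known and is the same for both fields. The data are therefore obtained from $S_i$ by a random map that does not depend on $i$.

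*Step 3: comparing generating functions.* Let $|z|_\infty\le2a$, where $a=T^{-1/2+\varepsilon}$. The coin factors cancel, so
$$\frac{M_1(z)}{M_0(z)}=\exp\Big\{\nu\sum_{E_1}F_z-\nu\sum_{E_0}F_z\Big\},\qquad F_z(\theta)=\log\Big(1+\sum_{k=1}^Dp_k(\theta)(e^{z_k}-1)\Big).$$
For complex $\theta$ we have $|p_k(\theta)|=p_k(\operatorname{Re}\theta)\,e^{(\operatorname{Im}\theta)^2/(2\sigma_1^2)}$. On the strip $|\operatorname{Im}\theta|\le Y$, the sum inside the logarithm therefore has modulus at most
$$4a\,e^{Y^2/(2\sigma_1^2)}\le4T^{-\varepsilon}<\tfrac12.$$
So $F_z$ is holomorphic near the strip and bounded by $1$ on it. By Lemma 4.2, the hypothesis of Lemma 4.3 holds with $\beta=2\nu Le^{-\Omega Y}$.

Average the squared Hellinger distance over the revealed information and add the error from Step 1. This gives $h\le4\nu Le^{-\Omega Y}+O(e^{-\Lambda/3})\le\nu L^2e^{-\Omega Y}$. $\square$

The two bounds now combine to give the main result.

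**Theorem 4.1** *Fix $\sigma>0$ and $\gamma\in(0,1/2)$. Let $0<r<R$ be fixed or, more generally, satisfy (4.1). Then, as $L\to\infty$,*
$$\log n^*=(2+o(1))\frac{\sigma(\log L)^{3/2}}{\sqrt{R^2-r^2}},\qquad\log n^{\rm mer}=(1+o(1))\frac{\sigma^2(\log L)^2}{R^2-r^2}.$$

**Proof.** For the upper bounds, use Theorem 3.1 with $\kappa=L$ and bandwidth $(\lambda+5\log\lambda)/\rho$. Then $j=(1+o(1))\sigma\sqrt\lambda/\rho$. The logarithms of the two sample sizes are
$$(2+o(1))\frac{\sigma\lambda^{3/2}}{\rho}+O\Big(\frac\lambda\rho\Big)\qquad\text{and}\qquad(1+o(1))\frac{\sigma^2\lambda^2}{\rho^2}+O\Big(\frac\lambda\rho\Big).$$

For the lower bound on $n^*$, take $\nu=1$ in Lemma 4.4. Lemma 2.1 and the subadditivity of $h^2$ give
$$(1-2\gamma)^2\le n^*L^4\exp\{-2(1-6\varepsilon)\sigma\lambda^{3/2}/\rho\}.$$

For $n^{\rm mer}$, put $x=\sigma\lambda/\rho$ and $y=\sqrt{\log(n^{\rm mer}L)}$, and suppose that $y\le(1-7\varepsilon)x$. Then $y^2=O(\Lambda^{2/3})$, so (4.6) applies with $\nu=n^{\rm mer}$. It gives
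$$\log h\le\lambda+y^2-(1-6\varepsilon)xy\le\lambda-\varepsilon x\sqrt\lambda\to-\infty,$$
which contradicts Lemma 2.1. Hence $\log n^{\rm mer}\ge(1-7\varepsilon)^2x^2-\lambda$ for large $L$. Letting $\varepsilon\to0$ proves both lower bounds. $\square$

**Remark 4.1** The lower bounds survive if the planner may use arbitrary curves and much longer routes. Let $r<R<3r$ be fixed. In Lemma 4.4 at least $L/3$ common points are arbitrary. Place them at heights $\pm R,\pm(R+r),\pm(R+2r),\dots$, and move the points $\pm r$ of $N_1$ slightly inward. Every curve from $A$ to $B$ with clearance $r$ in $N_1$ then has length at least $rL/4$. In $N_0$ the straight segment has clearance $R$. Telling these two situations apart already requires the numbers of readings in Theorem 4.1.

**Remark 4.2** For small margins, planning is much easier than locating the obstacles. Fix $\delta>0$ and take $r=0$, $R=2\delta$ in Lemma 4.4. This shows that estimating $N$ within Hausdorff distance less than $\delta$, with probability $1-\gamma$, requires $\log n\ge(1-o(1))(\sigma/\delta)\lambda^{3/2}$. For planning with fixed $r>0$ and $R=r+\delta$, the coefficient of $\lambda^{3/2}$ is at most $\sigma\sqrt{2/(r\delta)}$.

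## 5 Separated obstacles

The fields of Section 4 have many obstacles very close together. We now consider *separated* fields, in which any two of the $L$ points are at least $r$ apart. Take $r=1$ as the unit of length and let $\sigma\to\infty$. The lower bound uses moment matching, as is customary for mixtures [17] and for group actions [2]. The two walls will be hidden among the readings of about $\sigma^2$ surrounding obstacles.

**Lemma 5.1** *For even $m$, let $P(x)=\prod_{k=1}^{m/2}\big(1-x^2/(k-\frac12)^2\big)$. Then $P+\frac12$ has $m$ real roots, one within $1/6$ of each root of $P$. As $m\to\infty$, its two central roots tend to $\pm2/3$.*

**Proof.** For $|x|\le m/2$, the product formula for the cosine shows that $\cos\pi x$ equals $P(x)$ times a number in $(0,1]$. At the two points at distance $1/6$ from a root of $P$, the cosine takes the values $1/2$ and $-1/2$. So $P\ge1/2$ at one of them and $P\le-1/2$ at the other. This gives all $m$ roots. Finally, $P\to\cos\pi x$ uniformly on $[1/3,2/3]$, where the cosine equals $-1/2$ only at $2/3$. $\square$

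**Lemma 5.2** *Let $q$ be the $N_2(0,\frac34I)$ density and let $T\ge m$. For $\theta\in\mathbb R^m$, let $P_\theta$ be the law of an unordered collection of $T$ independent points, of which $m$ have laws $N_2((0,\theta_\ell),I)$ and the others have density $q$. If $\theta,\theta'\in[-a,a]^m$ have the same elementary symmetric functions $e_1,\dots,e_{m-1}$, then*
$$\mathrm{TV}(P_\theta,P_{\theta'})\le2^{-m}\exp\big(m^2e^{8a^2}/T\big).$$

**Proof.** For $t\in\mathbb C$ put $u_t(x)=\varphi_1(x_1)\varphi_1(x_2-t)/q(x)$. Gaussian integration gives
$$\int u_t\,q=1,\qquad\int|u_t|^2q=\tfrac98e^{2(\operatorname{Re}t)^2+(\operatorname{Im}t)^2}.$$
For $|t|\le2a$ the second integral is at most $\alpha=2e^{8a^2}$.

List the points in uniformly random order. Their density with respect to $q^{\otimes T}$ is
$$\Psi_\theta(X_1,\dots,X_T)=\mathbb E_\pi\prod_{\ell=1}^mu_{\theta_\ell}(X_{\pi(\ell)}),$$
where $\pi$ is a uniform injection of $\{1,\dots,m\}$ into $\{1,\dots,T\}$. This formula also makes sense for complex $\theta$.

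Let $\pi'$ be an independent copy of $\pi$. A given set of $k$ indices lies in the range of $\pi'$ with probability at most $(m/T)^k$. For $|z|\le2$, the norm in $L^2(q^{\otimes T})$ therefore satisfies
$$\|\Psi_{z\theta}\|^2\le\mathbb E\,\alpha^{|\operatorname{range}\pi\cap\operatorname{range}\pi'|}\le\sum_{k=0}^m\binom mk(\alpha-1)^k\Big(\frac mT\Big)^k\le e^{\alpha m^2/T}.$$
The same bound holds for $\theta'$.

The coefficient of $z^k$ in $\Psi_{z\theta}$ is a symmetric polynomial of degree $k$ in $\theta$, so it is determined by $e_1,\dots,e_k$. Thus $z^{-m}(\Psi_{z\theta}-\Psi_{z\theta'})$ is an entire function with values in $L^2$. The maximum principle on $|z|\le2$ gives
$$\|\Psi_\theta-\Psi_{\theta'}\|\le2^{1-m}e^{\alpha m^2/(2T)}.$$
The total variation distance is at most half of this norm. $\square$

**Theorem 5.1** *Let $r=1$, and fix $R\in(1,4/3)$, $\gamma\in(0,1/2)$ and $p>2$. Let $n^{\rm sep}$ be the least number of readings for which some planner is valid on all separated fields of $L$ points. There are constants $c_1,c_2>0$ such that, for all large $\sigma$ and all $L$ with $\sigma^2\le L\le\sigma^p$,*
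$$c_1\,\sigma\sqrt{\log\sigma}\le\log n^{\rm sep}\le c_2\,\sigma\sqrt{\log\sigma}.$$

**Proof.** For every $\Omega\ge4/\rho$, Lemma 3.1(a) gives $g(z)\le\min\{1,R^4(|z|^2-R^2)^{-2}\}$ when $|z|\ge R$. A separated field has $O(k)$ points in an annulus of radius $k\ge1$ and width $1$. So (3.2) holds with a constant $\kappa$ independent of $\Omega$, and Theorem 3.1 applies with a constant $\Omega$. Then $j=O(\sigma/\sqrt{\log\sigma})$ and $\log n^{\rm sep}=O(j\log L)$. This is the upper bound.

For the lower bound, fix $s\in(3R/2,2)$ and put $m=2\lfloor\sigma\sqrt{\log\sigma}/8\rfloor$. With $P$ as in Lemma 5.1, place $m$ points on the line $x=b/2$. In $N_0$ their heights are $s$ times the roots of $P+\frac12$. In $N_1$ they are $s$ times the roots of $P$.

In each field these heights lie in $[-m,m]$ and are at least $2s/3>1$ apart. For large $m$, the heights in $N_0$ miss $(-R,R)$, whereas $N_1$ has a point at height $s/2<1$. The two polynomials differ only in their constant terms, so the two lists of heights have the same $e_1,\dots,e_{m-1}$.

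Add to both fields the same $\lfloor\sigma^2/2\rfloor$ points of the lattice $(b/2,0)+\mathbb Z^2$. Choose them within distance $\sigma$ of $(b/2,0)$, and at distance at least $2$ from both the horizontal axis and the line $x=b/2$. Complete both fields to separated fields of $L$ points by adding common points far from the horizontal axis.

Move the origin to $(b/2,0)$ and divide all lengths by $\sigma$. The observation of each chosen lattice point now has density at least $c_0q$, where $c_0=\frac34e^{-2}$. We can therefore draw it from $q$ with probability $c_0$, and from a residual density otherwise. Reveal which observations were drawn from $q$, and reveal the values of all other observations of the common points. Except with probability $e^{-c\sigma^2}$, at least $c\sigma^2$ are drawn from $q$.

On this event, apply Lemma 5.2 with $a=m/\sigma$ and $T\ge c\sigma^2$. Since $e^{8a^2}\le\sqrt\sigma$, the laws of one reading satisfy
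$$\mathrm{TV}\le2^{-m}e^{O(\sqrt\sigma\log\sigma)}+e^{-c\sigma^2}\le2^{-m/2}.$$
Lemma 2.1 now gives $n^{\rm sep}\ge(1-2\gamma)2^{m/2}$. $\square$

In the setting of Theorem 5.1, $O(\sigma^2\log\sigma)$ labelled readings suffice, by Section 2.

## 6 Conclusion

The labels used in [5] can be dispensed with, since the level set $\hat\Gamma$ of Section 3 can replace the enlarged confidence ellipses. Theorem 4.1 gives the worst-case price, with the exact constant in the exponent. Theorem 5.1 shows that under large noise the price remains superpolynomial for separated obstacles. Two questions are left open.

1. *Separated obstacles.* Theorem 5.1 determines the exponent only up to a constant factor, and only for $R<4r/3$.

2. *Other sensors.* We assumed a common, known, isotropic error and exactly one detection of each obstacle per reading. The lower bounds apply to any model that contains this one. We have not proved matching upper bounds under missed detections, false alarms or unknown covariances.
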